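# Undecidability of the Principles of Test-Free Programs in Dynamic Logic of Propositional Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Logic of Propositional Assignments (DL-PA) is a decidable variant of Propositional Dynamic Logic (PDL) whose atomic programs overwrite truth values. We ask which schematic principles hold in it, that is, which PDL formulas have only valid DL-PA instances. If program variables range over all programs, these are just the validities of PDL. We show that if they range over test-free programs, then the valid principles are not recursively enumerable. This holds with one program variable and no program connectives, either at modal depth four or with a single formula variable. For principles without program connectives, we determine the complexity at every smaller depth. In contrast, the inclusions between regular terms that hold for all test-free programs form a coNP-complete set, which is axiomatized by adding one law to Kleene algebra.

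## 1 Introduction

Dynamic Logic of Propositional Assignments (DL-PA) [13,4] is obtained from Propositional Dynamic Logic (PDL) [8,12] by making the atomic programs concrete. Where PDL has an abstract program $a$, DL-PA has assignments such as $+p$, which makes $p$ true, and $-p$, which makes it false. Its models are propositional valuations, and its model checking and satisfiability problems are PSPACE-complete [3]. De Lima and Herzig [7] gave tableau calculi for a version in which one atomic program may assign several variables at once.

Before defining their calculi, they list some valid principles of DL-PA. These are schemata, in which $\varphi$ stands for any formula, $\alpha$ for any assignment and $\pi$ for any program. The range of such letters matters. For instance, the listed principle $[\pi]\neg\varphi\leftrightarrow\neg[\pi]\varphi$ holds when $\pi$ is an assignment, but fails for $\pi={+p}\cup{-p}$ and $\varphi=p$.

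The tableaux of [7] suggest a source of further principles. Their labels are execution traces, that is, sequences of assignments, and no rule relates the trace $\alpha\beta\alpha$ to the trace $\beta\alpha$. Yet these two always lead to the same valuation, because the second $\alpha$ overwrites the first. As a result, all test-free programs $a$ and $b$ satisfy

$$\langle a\rangle[b]q\wedge\langle b\rangle[a]q'\ \rightarrow\ \langle a\rangle\langle b\rangle(q\wedge\langle a\rangle q'),\tag{1}$$

which is not valid in PDL. It is natural to ask for a calculus that derives all such principles. To our knowledge, this question has not been considered before.

We show that no such calculus exists. The principles valid for all programs are exactly those of PDL, but the principles valid for test-free programs form a $\Pi^0_1$-complete set. For principles without program connectives, and with no bound on the number of formula variables, Table 1 gives the complete picture. Undecidability also holds with one program variable and one formula variable, if the depth is unbounded.

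| Modal depth | One program variable | Two or more program variables |
|---|---|---|
| at most 2 | coNP-complete | coNP-complete |
| 3 | coNP-complete | coNEXPTIME-complete |
| 4 or more | $\Pi^0_1$-complete | $\Pi^0_1$-complete |

*Table 1. Validity for test-free programs of principles without program connectives*

Two other restrictions restore decidability. The principles valid for atomic programs form a coNEXPTIME-complete set. The inclusions between regular terms valid for test-free programs form a coNP-complete set, and they all follow in Kleene algebra from the law $y;x\le x;y;x$.

The rest of the paper has the following plan. Section 2 recalls DL-PA and defines principles. Section 3 gives a semantics for them in terms of execution traces. We then prove undecidability (Section 4), give optimal procedures for small depth and for atomic programs (Section 5), and axiomatize the program laws (Section 6). Section 7 compares these results with earlier work. The longer proofs are collected in the appendix.

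## 2 Dynamic Logic of Propositional Assignments

### 2.1 Syntax

Let $\mathbb P$ be a countably infinite set of propositional variables. As in [7], an *assignment* $\alpha$ is a non-empty finite partial function from $\mathbb P$ to $\{\top,\bot\}$. Formulas and programs of DL-PA are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid[\pi]\varphi\qquad\qquad\pi::=\alpha\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid\varphi?$$

The other Boolean connectives and $\langle\pi\rangle$ are the usual abbreviations. A program is *test-free* if it has no subprogram $\varphi?$.

A *principle* is built by the same grammar, with *formula variables* $q,q',\dots$ in place of $p$ and *program variables* $a,b,\dots$ in place of $\alpha$. In other words, it is a PDL formula. Its *length* is its number of symbols.

A principle is *basic* if all its modalities have the form $[a]$. Its *depth* is then the maximal nesting of modalities. When there is only one program variable $a$, we write $\Box$ and $\Diamond$ for $[a]$ and $\langle a\rangle$.

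### 2.2 Semantics

A *valuation* is a set $V\subseteq\mathbb P$. The valuation $V^\alpha$ agrees with $\alpha$ on the domain of $\alpha$ and with $V$ elsewhere. A program $\pi$ denotes a relation $\|\pi\|$ between valuations. The relation $\|\alpha\|$ consists of the pairs $(V,V^\alpha)$, and the connectives are interpreted by composition, union, reflexive transitive closure, and the identity on the valuations satisfying the test. We have $V\models[\pi]\varphi$ if $\varphi$ holds at every $\pi$-successor of $V$.

Principles are interpreted by the same clauses in Kripke models, which give a relation for each program variable and a set of states for each formula variable.

**Definition 1 (Valid Principle).** A *substitution* $\theta$ maps formula variables to DL-PA formulas and program variables to DL-PA programs. It is *test-free* if every $\theta(a)$ is test-free, and *atomic* if every $\theta(a)$ is an assignment. A principle $\varphi$ is *valid for all programs* if $\theta(\varphi)$ is true at every valuation, for every $\theta$. It is *valid for test-free programs*, or *for atomic programs*, if this holds for every test-free, respectively atomic, $\theta$.

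The formulas $\theta(q)$ are never restricted. The original DL-PA [4] has only the assignments $+p$ and $-p$. Since every assignment is equivalent to a sequence of these, our results on test-free programs hold for that version as well.

### 2.3 Existing Results

A *tile system* is a triple $\mathcal T=(T,M_1,M_2)$, where $T$ is finite and $M_1,M_2\subseteq T\times T$. An *$m$-tiling* is a map $t:\mathbb Z_m\times\mathbb Z_m\to T$ such that

$$(t(x,y),t(x+1,y))\in M_1\quad\text{and}\quad(t(x,y),t(x,y+1))\in M_2$$

for all $x,y$. A *periodic tiling* is an $m$-tiling for some $m\ge1$. We use the following known facts.

**Proposition 1.**

1. A PDL formula that is false somewhere in a Kripke model is false somewhere in a finite one [8].
2. The set of tile systems that have a periodic tiling is $\Sigma^0_1$-complete [11]; see also [5, Section 3.1].
3. Given $\mathcal T$ and tiles $\tau_0,\dots,\tau_{m-1}$, it is NEXPTIME-hard to decide whether there is a $2^m$-tiling with $t(i,0)=\tau_i$ for all $i<m$ [5, Section 6.1].
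4. For regular expressions $e$ and $f$, the axioms of Kleene algebra prove $e\le f$ if and only if $L(e)\subseteq L(f)$ [17].

The next observation is probably folklore. It shows that overwriting leaves no mark on the principles once tests are allowed.

**Proposition 2.** *A principle is valid for all programs if and only if it is PDL valid.*

*Proof.* Every substitution turns the set of valuations into a Kripke model, so PDL validities have only valid instances.

Conversely, take a finite countermodel, with relations $R_a$. Choose a propositional variable $p_s$ for each state $s$. Let $\alpha_s$ make $p_s$ true and the other chosen variables false. Let $\theta(a)$ be the choice between $\bot?$ and all $p_s?;\alpha_{s'}$ with $(s,s')\in R_a$. Let $\theta(q)$ be the disjunction of the $p_s$ such that $q$ holds at $s$. The valuations $\{p_s\}$ then form a copy of the countermodel that is closed under all $\theta(a)$. ∎

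## 3 Trace Models for Test-Free DL-PA

In this section, we replace substitutions by a class of finite Kripke models. Their states are execution traces from which the overwritten steps have been removed.

A word is *reduced* if no letter occurs twice in it. For any word $w$, the reduced word $\operatorname{red}(w)$ keeps only the last occurrence of each letter. For a reduced word $w$ and a letter $x$, let $w\cdot x=\operatorname{red}(wx)$. Thus $x$ is appended if it is new, and is moved to the end otherwise. For example, $xyz\cdot x=yzx$. The empty word is $\varepsilon$.

**Definition 2 (Trace Model).** Let $\varphi$ be a principle. Its *sorts* are its program variables (or one arbitrary program variable, if it has none). An *alphabet* is a finite set $\Sigma$ partitioned into non-empty sets $\Sigma_a$, one for each sort. A *trace model* over $\Sigma$ is a Kripke model whose states are the reduced words over $\Sigma$, and in which the $a$-successors of $w$ are the words $w\cdot x$ with $x\in\Sigma_a$. Formula variables are interpreted arbitrarily. We say that $\varphi$ *has a trace model* if it is true at $\varepsilon$ in some trace model.

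**Lemma 1 (Representation).** *A principle $\varphi$ has a trace model if and only if $\theta(\varphi)$ is satisfiable for some test-free $\theta$. In that case, every $\theta(a)$ can be taken to be a choice between assignments, and every $\theta(q)$ to be Boolean. Moreover, $\varphi$ has a trace model with exactly one letter of each sort if and only if $\theta(\varphi)$ is satisfiable for some atomic $\theta$.*

Hence $\varphi$ is valid for test-free programs exactly when $\neg\varphi$ has no trace model. Trace models are finite and can be enumerated, so this property is in $\Pi^0_1$.

*Example 1.* Suppose that the antecedent of (1) is true at $\varepsilon$. There are letters $x\in\Sigma_a$ and $y\in\Sigma_b$ such that $[b]q$ holds at $x$ and $[a]q'$ holds at $y$. Then $q$ holds at $xy$ and $q'$ holds at $yx$. Since $yx=xy\cdot x$ is an $a$-successor of $xy$, the consequent is true at $\varepsilon$.

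We will often use two simple facts.

- **(F1)** If $w$ and $w'$ are reduced and every letter of $w$ occurs in $w'$, then applying the letters of $w'$ in order leads from $w$ to $w'$.
- **(F2)** With one sort, every non-empty word is its own successor. For $j\ge1$, the formula $\Box^j\psi$ is true at $\varepsilon$ if and only if $\psi$ is true at all words of length between $1$ and $j$.

## 4 Undecidability for Test-Free DL-PA

In this section there is a single program variable. Given a tile system $\mathcal T$, we define a basic principle $\varphi_{\mathcal T}$ of depth four that has a trace model exactly when $\mathcal T$ has a periodic tiling.

The idea is that letters of colours 1 and 2 represent columns and rows, and that the word $xy$ carries the tile in column $x$ and row $y$. A letter $z$ of colour 3 temporarily stands in for a column or a row. The words $xyz$, $yzx$ and $zxy$ extend three different pairs, but each can be reached from the others. Information about all three pairs can therefore be compared in one state.

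We use the following formula variables.

- There is a *label* $\mathsf{lab}_s$ for each of the 15 non-empty reduced words $s$ over $\{1,2,3\}$.
- There is a flag $\mathsf{ok}$.
- There are *data variables*, each with a *scope* of two colours. For $\tau\in T$ and $i\in\{1,2\}$, the variable $\mathsf{tile}_\tau$ has scope $\{1,2\}$, the variables $\mathsf{eq}_i$ and $\mathsf{next}_i$ have scope $\{i,3\}$, and $\mathsf{copy}_{i,\tau}$ has scope $\{3-i,3\}$.

The principle $\varphi_{\mathcal T}$ is the conjunction of the formulas in Table 2.

| | Formula | For all |
|---|---|---|
| T1 | $\Box(\mathsf{lab}_1\vee\mathsf{lab}_2\vee\mathsf{lab}_3)\wedge\Diamond\mathsf{lab}_1\wedge\Diamond\mathsf{lab}_2\wedge\Diamond\mathsf{lab}_3$ | |
| T2 | $\Box^3\neg(\mathsf{lab}_s\wedge\mathsf{lab}_{s'})$ | $s\ne s'$ |
| T3 | $\Box^3(\mathsf{lab}_s\to\Box(\mathsf{lab}_{s\cdot1}\vee\mathsf{lab}_{s\cdot2}\vee\mathsf{lab}_{s\cdot3}))$ | $s$ |
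| T4 | $\Box^j(\mathsf{lab}_s\to\mathsf{ok})$ | $s$ of length $j\in\{2,3\}$ |
| T5 | $\Box^3(\mathsf{ok}\wedge\mathsf{lab}_s\wedge\rho\to\Box(\mathsf{ok}\to\rho))$ | $s$ and data literals $\rho$ whose scope is contained in $s$ |
| T6 | $\Box(\mathsf{lab}_i\to\Diamond(\mathsf{lab}_{i3}\wedge\mathsf{eq}_i))\wedge\Box(\mathsf{lab}_3\to\Diamond(\mathsf{lab}_{3i}\wedge\mathsf{next}_i))$ | $i\in\{1,2\}$ |
| T7 | $\Box^3(\mathsf{lab}_{123}\to\bigvee_{\tau\in T}\mathsf{tile}_\tau)$ | |
| T8 | $\Box^3(\mathsf{lab}_{123}\wedge\mathsf{eq}_i\wedge\mathsf{tile}_\tau\to\mathsf{copy}_{i,\tau})$ | $i\in\{1,2\}$, $\tau\in T$ |
| T9 | $\Box^3\neg(\mathsf{lab}_{123}\wedge\mathsf{next}_i\wedge\mathsf{copy}_{i,\tau}\wedge\mathsf{tile}_{\tau'})$ | $i\in\{1,2\}$, $(\tau,\tau')\notin M_i$ |

*Table 2. The conjuncts of $\varphi_{\mathcal T}$*

**Lemma 2 (Completeness of the Encoding).** *If $\mathcal T$ has a periodic tiling, then $\varphi_{\mathcal T}$ has a trace model.*

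The converse is more delicate, because a modality cannot say which letter it applies. In particular, the witness $xz$ required by T6 might carry the label $13$ although $z$ has colour 1. We exclude this by inserting a third letter between $x$ and $z$, and observing that the resulting labels would violate T3.

**Lemma 3 (Soundness of the Encoding).** *If $\varphi_{\mathcal T}$ has a trace model, then $\mathcal T$ has a periodic tiling.*

The formula variables can be traded for depth. Words of length greater than four are invisible to $\varphi_{\mathcal T}$, so they are free to store the truth values at their short prefixes.

**Lemma 4 (One Formula Variable).** *Let $\varphi$ be a basic principle with one program variable and depth at most four. One can compute a basic principle $\varphi'$, with one program variable and one formula variable, that has a trace model if and only if $\varphi$ has one.*

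**Theorem 1 (Undecidability).** *The set of principles valid for test-free programs is $\Pi^0_1$-complete. It remains so for basic principles with one program variable that either have depth at most four or have only one formula variable.*

*Proof.* Membership was noted after Lemma 1. By Lemmas 1–4, each of $\neg\varphi_{\mathcal T}$ and $\neg\varphi'_{\mathcal T}$ is valid for test-free programs if and only if $\mathcal T$ has no periodic tiling. Now apply Proposition 1.2. ∎

Consequently, no calculus with finite, effectively checkable proofs is sound and complete for these principles. Moreover, since each instance is decidable, no computable function bounds the size of the smallest instance that refutes an invalid principle.

## 5 Optimal Procedures for Small Depth and Atomic Programs

In this section we show that depth four cannot be lowered. The key fact is that, at smaller depth, the alphabet can be bounded.

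**Lemma 5 (Small Alphabet).** *Let $\varphi$ be a basic principle of length $n$ that has a trace model. Then it has one with at most*

1. *$n(n+2)$ letters, if its depth is at most two;*
2. *$n(2n+2)$ letters, if its depth is at most three and it has one program variable;*
3. *$3n(n+3)2^n$ letters, if its depth is at most three.*

The procedure is now straightforward. To refute a basic principle of depth $d\le3$, guess an alphabet within the bound, guess the truth values at the words of length at most $d$, and evaluate the principle at $\varepsilon$. Longer words do not affect the answer. The next theorem says that this procedure is optimal in each case.

**Theorem 2 (Complexity for Small Depth).** *For basic principles, validity for test-free programs is coNP-complete at each depth bound $d\le2$. At depth at most three, it is coNP-complete with one program variable and coNEXPTIME-complete with two or more.*

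For atomic programs, Lemma 1 fixes the alphabet in advance, so no restriction on the principle is needed.

**Theorem 3 (Complexity for Atomic Programs).** *The set of principles valid for atomic programs is coNEXPTIME-complete. The lower bound holds for star-free principles.*

## 6 An Axiomatization of the Program Laws

A *term* is built from program variables and the constants $0=\bot?$ and $1=\top?$ by means of ${;}$, $\cup$ and ${}^*$. It is a regular expression, and $L(e)$ denotes its language. A *law* $e\le f$ is *valid for test-free programs* if $\|\theta(e)\|\subseteq\|\theta(f)\|$ for every test-free $\theta$. This amounts to the validity of the principle $[f]q\to[e]q$.

For arbitrary programs, Proposition 2 shows that the valid laws are the inclusions $L(e)\subseteq L(f)$, which form a PSPACE-complete set [12]. For test-free programs we add to Kleene algebra the *overwriting law*, for all terms $x$ and $y$:

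$$y;x\ \le\ x;y;x.\tag{OW}$$

For words $u$ and $v$ over the program variables, write $u\sqsubseteq v$ if $u$ results from $v$ by deleting some occurrences of letters, none of which is the last occurrence of its letter. For example, $ab\sqsubseteq baab$, but not $ba\sqsubseteq baab$.

**Theorem 4 (Soundness and Completeness).** *The following are equivalent.*

1. *The law $e\le f$ is valid for test-free programs.*
2. *For every $u\in L(e)$ there is $v\in L(f)$ with $u\sqsubseteq v$.*
3. *The law $e\le f$ is provable in Kleene algebra with (OW).*

**Theorem 5 (Complexity of Laws).** *The set of laws valid for test-free programs is coNP-complete.*

Thus, forbidding tests moves the two theories in opposite directions. The laws go from PSPACE-complete to coNP-complete, while the principles go from decidable to $\Pi^0_1$-complete.

## 7 Discussion and Conclusion

We have determined the complexity of the principles of DL-PA for three ranges of the program variables: all programs, test-free programs and atomic programs. Only the middle range gives an undecidable set. We close with related work and possible extensions.

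*Comparisons.* The earlier work on DL-PA that we know of [13,4,7,3] decides or axiomatizes formulas with concrete assignments. The closest precedent for our question is the study of schematic validity in public announcement logic by Holliday, Hoshi and Icard [15], whose results are positive.

Reduced words form the free right regular band with identity. Its mirror image is the algebra behind the move-to-front rule [6]. We do not know of earlier results on the modal logic of these structures.

Using a third coordinate to compare two pairs is a standard device in three-variable logic and in products of three modal logics [5,14]. In those settings the coordinates are built into the semantics, whereas here they have to be recovered from a single relation. Periodic tilings were used for extensions of PDL by Goldblatt and Jackson [9], and for Medvedev's logic by Almeida and Knudstorp [1], who also extract two cycles from a finite frame. Knudstorp [16] proves undecidability for many logics of associative structures, but with a binary modality.

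The general idea of simulating variables by modal formulas is known; see [19] for PDL. Lemma 5.3 uses the cyclic choice of witnesses from two-variable logic [10], and the lower bound at depth three parallels that for products of two modal logics [18]. The proof of Theorem 5 adapts an argument for subword closures from [2].

*Assignments to Formulas.* De Lima and Herzig propose assignments whose values are formulas. Surprisingly, this extension makes the principles of test-free programs decidable again: they become the validities of PDL over serial models. Indeed, test-free programs are always serial. Conversely, filtration preserves seriality, and a serial relation on a finite set is a union of functions. In the encoding of Proposition 2, a function $h$ is implemented by simultaneously assigning $\bigvee_{h(s)=s'}p_s$ to each $p_{s'}$. The undecidability therefore depends on the assigned values being constants.

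*Other Classes of Principles.* Our encoding counts steps. It leaves open whether undecidability holds when all modalities have the form $[a^*]$, for several program variables $a$. We also leave open the analogue of Theorem 3 in which program variables range only over the assignments $+p$ and $-p$.

## Appendix: Proofs

### Lemma 1 (Representation)

An *update* is an assignment or the empty function. Suppose that we are given a trace model over $\Sigma$, a substitution $\theta$, a valuation $V$, and an update $\beta_x$ for each letter $x$. Write $V^w$ for the result of applying the updates of the letters of $w$ to $V$, from left to right. Assume that

- (i) $\|\theta(a)\|=\bigcup_{x\in\Sigma_a}\|\beta_x\|$ for each sort $a$;
- (ii) $q$ is true at $w$ if and only if $V^w\models\theta(q)$.

Every variable set by an earlier occurrence of $x$ is set again by its last occurrence. Hence $V^w=V^{\operatorname{red}(w)}$ for every word $w$, and so $V^{w\cdot x}=(V^w)^{\beta_x}$. A simultaneous induction on the subformulas $\psi$ and subprograms $\pi$ of $\varphi$ now shows two things:

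- $\psi$ is true at $w$ if and only if $V^w\models\theta(\psi)$;
- the $\theta(\pi)$-successors of $V^w$ are the $V^{w'}$ such that $w'$ is a $\pi$-successor of $w$.

In particular, $\varphi$ is true at $\varepsilon$ if and only if $V\models\theta(\varphi)$. It remains to arrange (i) and (ii) in both directions.

Let $\theta$ be test-free, with $V\models\theta(\varphi)$. Updates are closed under composition, and there are finitely many over a given finite set of variables. By induction, every test-free program therefore denotes the union of a finite non-empty set of updates. Take one letter of sort $a$ for each update in such a set for $\theta(a)$, and use (ii) to define the trace model. If $\theta$ is atomic, one letter per sort suffices.

Conversely, let a trace model of $\varphi$ be given. Choose propositional variables $p_x$ and $p_{x,y}$, for all letters $x\ne y$. Let $\beta_x$ make $p_x$ true and, for every $y\ne x$, make $p_{y,x}$ true and $p_{x,y}$ false. Put $V=\emptyset$.

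For a reduced word $w$, the variable $p_x$ is true in $V^w$ exactly when $x$ occurs in $w$. If both $x$ and $y$ occur, then $p_{x,y}$ is true exactly when $x$ precedes $y$. Thus $w\mapsto V^w$ is injective on reduced words, and we can choose Boolean formulas $\theta(q)$ satisfying (ii). Let $\theta(a)$ be the choice between the $\beta_x$ with $x\in\Sigma_a$. This gives (i), and $\theta$ is atomic if each sort has one letter. ∎

### Lemma 2 (Completeness of the Encoding)

Let $t$ be an $m$-tiling, and let $\Sigma=\{1,2,3\}\times\mathbb Z_m$. The two components of a letter are its *colour* and its *value*. A word is *rainbow* if its letters have pairwise different colours.

Make $\mathsf{lab}_s$ true at $w$ when $s$ is the reduction of the sequence of colours of $w$. Make $\mathsf{ok}$ true at the rainbow words. A data variable is false at $w$ unless $w$ is rainbow and contains both colours of its scope. In that case, write $x_i$ for the value of the letter of colour $i$, and make

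- $\mathsf{tile}_\tau$ true if and only if $t(x_1,x_2)=\tau$;
- $\mathsf{copy}_{1,\tau}$ true if and only if $t(x_3,x_2)=\tau$;
- $\mathsf{copy}_{2,\tau}$ true if and only if $t(x_1,x_3)=\tau$;
- $\mathsf{eq}_i$ true if and only if $x_i=x_3$;
- $\mathsf{next}_i$ true if and only if $x_i=x_3+1$.

T1 and T2 are clear. T3 holds because applying a letter of colour $i$ changes the label from $s$ to $s\cdot i$. T4 holds because a word of length at most $j$ with $j$ colours is rainbow.

For T5, a successor of $w$ contains all letters of $w$. If both words are rainbow, they have the same letter of each colour that occurs in $w$, so they agree on the data variables in question.

For T6, append a letter of the required colour and value. Finally, a word of length at most three labelled $123$ is rainbow. At such a word, T7 and T8 follow from the definitions, and T9 from the fact that $t$ is a tiling. ∎

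### Lemma 3 (Soundness of the Encoding)

Fix a trace model of $\varphi_{\mathcal T}$. Throughout this proof, "word" means a reduced word of length between one and three.

By T1–T3 and (F2), each word $w$ satisfies exactly one label, say $\mathsf{lab}_{\lambda(w)}$. Moreover, whenever $w$ and $w\cdot x$ are words,

$$\lambda(w\cdot x)=\lambda(w)\cdot i\quad\text{for some }i\in\{1,2,3\}.\tag{2}$$

The *colour* of a letter $x$ is $\lambda(x)$. Let $D_i$ be the set of letters of colour $i$. By T1, the sets $D_1,D_2,D_3$ are non-empty and partition the alphabet. As before, a word is *rainbow* if its letters have pairwise different colours.

*Step 1: rainbow words have the expected labels.* By (2), the set of digits in the label cannot shrink along a step. By (F1), we obtain:

$$\text{if all letters of }w\text{ occur in }w',\text{ then all digits of }\lambda(w)\text{ occur in }\lambda(w').\tag{3}$$

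In particular, $\lambda(w')$ contains the colour of every letter of $w'$.

We claim that the label of a rainbow word is its sequence of colours. This is true for letters. If $wx$ is rainbow, then by induction the colour of $x$ does not occur in $\lambda(w)$. It does occur in $\lambda(wx)=\lambda(w)\cdot i$, so it equals $i$. This proves the claim. By T4, $\mathsf{ok}$ holds at all rainbow words of length two or three.

*Step 2: witnesses have the expected colours.* Let $x\in D_i$, and suppose that $\lambda(x\cdot z)=ij$ with $j\ne i$. We show that $z\in D_j$. Clearly $z\ne x$. If $z\notin D_i$, the claim follows from Step 1.

Assume therefore that $z\in D_i$. Let $k$ be the third colour, and pick $y\in D_k$. By (3), the labels of $xyz$ and $yzx$ contain the digits $i,j$ of $\lambda(xz)$ and the colour $k$ of $y$. By Step 1, $\lambda(xy)=ik$ and $\lambda(yz)=ki$. Hence (2) forces

$$\lambda(xyz)=ikj\qquad\text{and}\qquad\lambda(yzx)=kij.$$

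But $yzx=xyz\cdot x$. By (2) again, $kij$ must be one of

$$ikj\cdot i=kji,\qquad ikj\cdot k=ijk,\qquad ikj\cdot j=ikj,$$

which is false.

*Step 3: data depend only on two letters.* Let $xy$ be rainbow, and let $r$ be a data variable whose scope consists of the colours of $x$ and $y$. Let $w$ be a rainbow word containing $x$ and $y$.

The path from $xy$ to $w$ given by (F1) passes only through rainbow words containing $x$ and $y$. At all of them, $\mathsf{ok}$ holds and the label contains the scope of $r$. By T5, $r$ has the same truth value at $xy$ and at $w$. We write $r(x,y)$ for this value, which is symmetric in $x$ and $y$.

*Step 4: the tiling.* Let $i\in\{1,2\}$ and $x\in D_i$. By T6 and Steps 2 and 3, there is $z\in D_3$ such that $\mathsf{eq}_i(x,z)$ holds. For the same reasons, there is then $x'\in D_i$ such that $\mathsf{next}_i(x',z)$ holds. Fix such choices, and put $f_i(x)=x'$.

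For $x\in D_1$ and $y\in D_2$, choose a tile $t(x,y)$ such that $\mathsf{tile}_{t(x,y)}(x,y)$ holds. One exists by T7, applied at $xyz$ for any $z\in D_3$.

Now let $z$ be the letter used to define $f_1(x)$. T8 at the word $xyz$ gives $\mathsf{copy}_{1,t(x,y)}(y,z)$. T9 at the word $f_1(x)\,y\,z$ then gives

$$(t(x,y),\,t(f_1(x),y))\in M_1.$$

Next let $z$ be the letter used to define $f_2(y)$. The same argument at the words $xyz$ and $x\,f_2(y)\,z$ gives

$$(t(x,y),\,t(x,f_2(y)))\in M_2.$$

Since $D_1$ and $D_2$ are finite, there are $x\in D_1$, $y\in D_2$ and $m\ge1$ with $f_1^m(x)=x$ and $f_2^m(y)=y$. The map $(k,l)\mapsto t(f_1^k(x),f_2^l(y))$ is an $m$-tiling. ∎

### Lemma 4 (One Formula Variable)

Let $q_1,\dots,q_r$ be the formula variables of $\varphi$. For $1\le i\le r$ and $0\le j\le4$, put $n_{i,j}=10(5i+j)$. These numbers are even, are at least 50, and differ pairwise by at least 10. Let $N$ be the largest. Define

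$$\delta_0=\Box q,\qquad\delta_k=\begin{cases}\neg q\wedge\Diamond\delta_{k-1}&\text{for odd }k,\\ q\wedge\Diamond\delta_{k-1}&\text{for even }k>0,\end{cases}\qquad\chi_i=\bigvee_{j=0}^4\delta_{n_{i,j}-j}.$$

Let $\varphi'$ result from $\varphi$ by substituting $\chi_i$ for each $q_i$. A trace model of $\varphi'$ yields one of $\varphi$, by interpreting $q_i$ as $\chi_i$.

Conversely, take a trace model of $\varphi$ over $\Sigma$. Form $\Sigma'$ by adding pairwise disjoint sets $P_0$ and $P_{i,j}$ of $N+6$ new letters each. Choose a surjection $h:\Sigma'\to\Sigma$, and extend it to reduced words by applying it letterwise and reducing. Then $h(w\cdot x)=h(w)\cdot h(x)$. Giving $w$ the truth values of $h(w)$ therefore yields a trace model of $\varphi$ over $\Sigma'$. We work in this model and define $q$ in it.

A *marker of class $(i,j)$* is a reduced word of length $n_{i,j}$ such that

- its prefix of length $j$ satisfies $q_i$;
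- its last letter is in $P_0$;
- all its remaining letters are in $P_{i,j}$.

A reduced word is *special* if it consists of a marker followed by one more letter. Make $q$ true at the words of even length and at the special words.

*Claim 1. A word whose letters all occur in some marker is not special.*

Otherwise, all letters of a marker $u$ would occur in a longer marker $u'$. These have different classes. If $u$ has class $(i,j)$, then it has more than four letters in $P_{i,j}$, whereas $u'$ has at most four. This is a contradiction.

*Claim 2. A word $v$ of length at most $N+4$ satisfies $\Box q$ if and only if it is a marker.*

The successors of a marker have even length or are special, so they satisfy $q$. Suppose that $v$ is not a marker. There are three cases.

- If $v$ has even length, append a new letter. The result has odd length and is not special.
- If $v$ has odd length and is not special, then $v$ itself is a successor at which $q$ is false.
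- If $v$ is special, write $v=u_0yzx$, where $u_0yz$ is a marker, so that $z\in P_0$. The successor $v\cdot y=u_0zxy$ has odd length. It is not special, because the second last letter of a marker is never in $P_0$.

*Claim 3. Let $|w|\le4$ and $k\le N$. Then $\delta_k$ holds at $w$ if and only if $w$ is a prefix of a marker of length $|w|+k$.*

By Claim 2, $\delta_k$ holds at $w$ exactly when there is a path $w=v_k,\dots,v_0$ such that $v_0$ is a marker and $q$ holds at $v_l$ just for the even $l$. All letters of each $v_l$ occur in $v_0$. By Claim 1, no $v_l$ is special, so the condition on $q$ says that $|v_l|$ has the parity of $l$. A step either preserves the length or appends a new letter. Hence the condition holds exactly when every step appends a new letter. This proves the claim.

Now let $|w|\le4$. If $\delta_{n_{i,j}-j}$ holds at $w$, then $w$ is a prefix of a marker whose length is within four of $n_{i,j}$. That marker must have class $(i,j)$, so $|w|=j$ and $q_i$ holds at $w$.

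Conversely, suppose that $q_i$ holds at $w$, and put $j=|w|$. The sets $P_{i,j}$ and $P_0$ are large enough to extend $w$ to a marker of class $(i,j)$. Hence $\delta_{n_{i,j}-j}$ holds at $w$.

Thus $\chi_i$ and $q_i$ agree on all words of length at most four. Since $\varphi$ has depth at most four, $\varphi'$ is true at $\varepsilon$. ∎

### Lemma 5 (Small Alphabet)

Fix a trace model of $\varphi$ over $\Sigma$, and let $d\in\{2,3\}$ bound the depth of $\varphi$. If a subformula $[a]\psi$ is false at $w$, a *witness* for it at $w$ is a letter $x\in\Sigma_a$ such that $\psi$ is false at $w\cdot x$.

Let $\Gamma$ be an alphabet with at least $n+d$ letters of each sort. A *sketch* is a map $h$ from the reduced words over $\Gamma$ of length less than $d$ to the reduced words over $\Sigma$. We require that $h(\varepsilon)=\varepsilon$ and that, for every subformula $[a]\psi$ of $\varphi$:

- **(S1)** if $[a]\psi$ is true at $h(w)$, $\xi\in\Gamma_a$ and $|w\cdot\xi|<d$, then $\psi$ is true at $h(w\cdot\xi)$;
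- **(S2)** if $[a]\psi$ is false at $h(w)$ and $|w|<d-1$, then $\psi$ is false at $h(w\cdot\xi)$ for some $\xi\in\Gamma_a$.

We first show that a sketch yields a trace model of $\varphi$ over $\Gamma$. For each $w$ of length $d-1$ and each sort $a$, more than $n$ letters $\xi\in\Gamma_a$ do not occur in $w$. Map the corresponding words $w\xi$ to $a$-successors of $h(w)$, using a witness for each subformula $[a]\psi$ that is false at $h(w)$. After this extension, the conclusions of (S1) and (S2) hold for all $w$ of length less than $d$, with no other length condition.

Give each word $w$ of length at most $d$ the truth values of $h(w)$, and treat longer words arbitrarily. By induction on the subformula $\psi$, the words $w$ and $h(w)$ agree on $\psi$ whenever $|w|$ plus the depth of $\psi$ is at most $d$. In particular, $\varphi$ is true at $\varepsilon$.

It remains to construct the sketches.

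*Case 1.* Let $d=2$, and let $\Gamma$ have $n+2$ letters of each sort. Map $\Gamma_a$ into $\Sigma_a$ so that the image contains a witness for each subformula $[a]\psi$ that is false at $\varepsilon$. This gives (S2). The only steps relevant to (S1) go from $\varepsilon$ to $\xi$ and from $\xi$ to $\xi$, and they are mapped to steps of the same sort.

*Case 2.* Let $d=3$, with one sort. Choose a non-empty set $X\subseteq\Sigma$ of at most $n$ letters that contains a witness for each box subformula false at $\varepsilon$. Put $m=2n+2$. For each $x\in X$, choose letters $z_{x,k}$, for $k\in\mathbb Z_m$, such that each box subformula false at $x$ has a witness at two or more positions $k$. Let $\Gamma=X\times\mathbb Z_m$, and define

$$h((x,i))=x,\qquad h((x,i)(y,j))=\begin{cases}x\cdot y&\text{if }x\ne y,\\ x\cdot z_{x,i+j}&\text{if }x=y.\end{cases}$$

Condition (S2) holds at $\varepsilon$ by the choice of $X$. It holds at $(x,i)$ because $i+j$, for $j\ne i$, takes all values but one.

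For (S1), we check that steps are mapped to steps. This is clear when a new letter is appended, and it follows from (F2) for loops. The remaining steps go from $\xi\eta$ to $\eta\xi$. Such a step is mapped either to the step from $xy$ to $yx$ or to a loop.

*Case 3.* Let $d=3$, with any number of sorts. Call two letters of $\Sigma$ *alike* if they have the same sort and satisfy the same subformulas of $\varphi$. Let $X$ contain one representative of each class, and write $\bar y$ for the representative of $y$. Then $|X|\le n2^n$. Let

$$\Gamma=X\times\mathbb Z_3\times\{1,\dots,n+3\},$$

where a triple has the sort of its first component, and put $h((x,i,k))=x$.

Number the box subformulas of $\varphi$. Whenever the $j$-th one is false at $x\in X$, fix a witness $y$ for it. For all $i$ and $k$, with $\xi=(x,i,k)$ and $\eta=(\bar y,i+1,j)$, put

$$h(\xi\eta)=x\cdot y,\qquad h(\eta\xi)=y\cdot x.\tag{4}$$

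No pair of letters is treated twice. Indeed, the middle components determine which letter is $\xi$, and the last component of $\eta$ then determines $j$. For every remaining pair of distinct letters, use (4) with $x=h(\xi)$ and $y=h(\eta)$.

Condition (S2) holds at letters by construction. It holds at $\varepsilon$ because the representative of a witness is a witness.

For (S1), the steps from $\varepsilon$ to $\xi$ and from $\xi$ to $\xi$ are as in Case 1. For every pair $\xi\ne\eta$, equations (4) hold for some letters $x$ and $y$ that are alike to $h(\xi)$ and $h(\eta)$ respectively. This covers the step from $\xi$ to $\xi\eta$. The two relevant steps from $\xi\eta$ are covered by $(x\cdot y)\cdot y=x\cdot y$ and $(x\cdot y)\cdot x=y\cdot x$. ∎

### Theorem 2 (Complexity for Small Depth)

The upper bounds follow from Lemmas 1 and 5 by the procedure of Section 5. Hardness for coNP holds already for Boolean principles. For the remaining lower bound, take an instance of the problem in Proposition 1.3.

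An *address* is a string of $2m$ bits, naming a cell of $\mathbb Z_{2^m}\times\mathbb Z_{2^m}$. A *record* is an address together with the binary code of a tile. Let $R_a$ and $R_b$ be disjoint lists of formula variables, each holding one record. We can construct in polynomial time Boolean formulas with the following meanings.

- $\mathsf{same}$ says that the two addresses are equal.
- $\mathsf{succ}$ says that the address in $R_a$ is that in $R_b$ plus one, modulo $2^{2m}$.
- $\Delta$ says that both tile codes are legal, that equal addresses carry equal tiles, and that $R_a$ respects the prescribed initial tiles. It also says that the two tiles are in $M_1$, respectively $M_2$, if the cell of $R_b$ is the right, respectively upper, neighbour of the cell of $R_a$.

Let $\psi$ be the conjunction of

$$[a][b]\Delta,\qquad[a]\langle b\rangle\mathsf{same},\qquad[b]\langle a\rangle\mathsf{succ},$$

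and, for $(c,c')\in\{(a,b),(b,a)\}$ and all literals $\rho$ over $R_c$, of

$$[c][c']\mathsf{ok},\qquad[c](\rho\to[c']\rho),\qquad[c](\rho\to[c'][c](\mathsf{ok}\to\rho)).\tag{5}$$

This is a basic principle of depth three. We show that it has a trace model if and only if the tiling exists.

Suppose that $\psi$ has a trace model. The *record of a letter* $x\in\Sigma_c$ is the value of $R_c$ at $x$. Let $x\in\Sigma_a$ and $y\in\Sigma_b$. By the second formula of (5), $R_a$ holds the record of $x$ at $xy$. Since $xy=yx\cdot y$, the first and third formulas show that $R_b$ holds the record of $y$ at $xy$. Symmetrically, the same two records are held at $yx$.

The two diamond conjuncts now show that each address of an $a$-letter is the address of a $b$-letter, and that the next address is again that of an $a$-letter. As $\Sigma_a\ne\emptyset$, all addresses occur in both sorts. By $[a][b]\Delta$, the records define the required tiling.

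Conversely, suppose that the tiling exists. Take one letter of each sort for each address, and associate with it the record given by the tiling. At a word $w$, let $R_c$ hold the record of the last letter of sort $c$, or zeros if there is none. Make $\mathsf{ok}$ true at the words of length two.

For the third formula of (5), let $x,x'\in\Sigma_c$ and $y\in\Sigma_{c'}$. The word $xy\cdot x'$ has length two only if $x'=x$, and then $R_c$ holds the record of $x$. The other conjuncts are immediate. ∎

### Theorem 3 (Complexity for Atomic Programs)

By Lemma 1, it suffices to consider trace models with one letter per sort. For a principle of length $n$, these have at most $3\cdot n!$ states. One can guess such a model and evaluate the principle in it in exponential time.

For the lower bound, let $\psi$ be as in the previous proof. Obtain $\psi'$ by replacing each $c\in\{a,b\}$ with

$$\pi_c=(c_1^0\cup c_1^1);\ \dots\ ;(c_{2m}^0\cup c_{2m}^1),$$

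where the $c_i^0$ and $c_i^1$ are new program variables. An atomic instance of $\psi'$ is a test-free instance of $\psi$. So if one is satisfiable, the tiling exists.

Conversely, suppose that the tiling exists, and use the new program variables themselves as letters. At a word $w$, let $R_c$ hold the record of the address whose $i$-th bit is the superscript of the last of $c_i^0,c_i^1$ to occur in $w$. If neither occurs for some $i$, let $R_c$ hold zeros. Make $\mathsf{ok}$ true at the words of length $4m$.

An execution of $\pi_c$ puts the record of an arbitrarily chosen address into $R_c$, and does not change the other list. Executing $\pi_c$ and then $\pi_{c'}$ from $\varepsilon$ gives a word of length $4m$. A further execution of $\pi_c$ preserves this length only if it chooses the same address as the first. Hence all conjuncts hold as before, and $\psi'$ is true at $\varepsilon$. ∎

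### Theorem 4 (Soundness and Completeness)

*(3) implies (1).* The axioms of Kleene algebra hold for binary relations. Under a test-free substitution, every term denotes the union of a possibly empty set of updates. For updates $\beta$ and $\gamma$, the sequence $\gamma\beta$ has the same effect as $\beta\gamma\beta$. Hence (OW) holds.

*(1) implies (2).* Let $u=b_1\dots b_k\in L(e)$. Take distinct letters $x_1,\dots,x_k$, where $x_i$ has sort $b_i$, and one further letter for each program variable of $e$ and $f$. Define $\theta$ on program variables as in the second half of the proof of Lemma 1.

The valuation $\emptyset^{x_1\dots x_k}$ is a $\theta(e)$-successor of $\emptyset$, and therefore a $\theta(f)$-successor. So there is a word $y_1\dots y_l$ that leads to this valuation and whose sequence of sorts $v$ is in $L(f)$. By injectivity, $\operatorname{red}(y_1\dots y_l)=x_1\dots x_k$. Each occurrence deleted by this reduction is followed by the same letter, and hence by the same sort. Thus $u\sqsubseteq v$.

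*(2) implies (3).* Let $v$ be a word with $\operatorname{red}(v)=a_1\dots a_k$, and put $S_i=\{a_i,\dots,a_k\}$. Cutting $v$ at the last occurrences of its letters gives a unique factorization

$$v=v_1a_1\dots v_ka_k,\qquad v_i\in S_i^*.\tag{6}$$

The words $u\sqsubseteq v$ are exactly those obtained by replacing each $v_i$ with a scattered subword of it.

Take a finite automaton for $L(f)$. Classify its accepting runs by the reduced word $a_1\dots a_k$ and by the states before and after each $a_i$ displayed in (6). This expresses $L(f)$ as the language of a finite union of terms

$$g_1;a_1;\dots;g_k;a_k,$$

where $g_i$ contains only variables from $S_i$, and the empty product is $1$. By Proposition 1.4, each of these terms is provably below $f$.

Let $g^\downarrow$ result from $g$ by replacing every variable $a$ with $1\cup a$. Its language consists of the scattered subwords of words in $L(g)$. By (2) and Proposition 1.4, $e$ is provably below the union of the terms $g_1^\downarrow;a_1;\dots;g_k^\downarrow;a_k$. It remains to remove the arrows.

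*Claim. If $z$ is a product of terms in which every variable of $g$ occurs as a factor, then $g^\downarrow;z\le g;z$ is provable.*

We use induction on $g$, for all such $z$ at once. The cases of $0$, $1$ and $\cup$ are immediate.

- Let $g=a$. Write $z=y;a;y'$, inserting a factor $1$ if necessary. By (OW), $z\le a;y;a;y'=a;z$. Hence $(1\cup a);z\le a;z$.
- Let $g=h;h'$. Apply the induction hypothesis first to $z$ and then to $h';z$. This gives $h^\downarrow;h'^\downarrow;z\le h^\downarrow;h';z\le h;h';z$.
- Let $g=h^*$. The induction hypothesis for $h^*;z$ gives
 $$z\cup h^\downarrow;h^*;z\ \le\ z\cup h;h^*;z\ =\ h^*;z.$$
 The star induction rule of Kleene algebra yields $(h^\downarrow)^*;z\le h^*;z$.

Apply the claim to $g_i$ and $z=a_i;g_{i+1};a_{i+1};\dots;g_k;a_k$, for $i=k,\dots,1$. We obtain

$$g_1^\downarrow;a_1;\dots;g_k^\downarrow;a_k\ \le\ g_1;a_1;\dots;g_k;a_k,$$

and therefore $e\le f$. ∎

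### Theorem 5 (Complexity of Laws)

Let $C(e)$ be the set of words $u$ such that $u\sqsubseteq v$ for some $v\in L(e)$. The relation $\sqsubseteq$ is reflexive and transitive. By Theorem 4, $e\le f$ is valid for test-free programs if and only if $C(e)\subseteq C(f)$.

Take an automaton for $L(f)$ without empty transitions, whose number $N$ of states is polynomial in the length of $f$. To test whether $u\in C(f)$, factor $u$ as $u_1a_1\dots u_ka_k$ according to (6). Start with the set of initial states and, for $i=1,\dots,k$, do the following.

1. Close the current set under transitions labelled in $S_i$.
2. For each letter of $u_i$ in turn, take the successors under that letter and close again.
3. Take the successors under $a_i$.

The resulting states are exactly those reached by words $v\sqsupseteq u$. So membership in $C(f)$, and likewise in $C(e)$, is decidable in polynomial time.

During step 2, the current set is closed under $S_i$ and the letters read belong to $S_i$. The set can therefore only shrink. If $|u_i|>N$, some letter of $u_i$ leaves it unchanged. Deleting that letter preserves both membership in $C(e)$ and non-membership in $C(f)$. Hence a shortest word in $C(e)\setminus C(f)$ has length at most $k(N+1)$, where $k$ is at most the number of program variables of $e$. This gives membership in coNP.

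For hardness, take a formula in disjunctive normal form over $p_1,\dots,p_n$, with no contradictory disjunct. Put $e=(a_1\cup b_1);\dots;(a_n\cup b_n)$. For each disjunct, form the product whose $i$-th factor is $a_i$ if the disjunct contains $p_i$, is $b_i$ if it contains $\neg p_i$, and is $a_i\cup b_i$ otherwise. Let $f$ be the union of these products.

All words in $L(e)$ and $L(f)$ have length $n$, so $\sqsubseteq$ is equality on them. By Theorem 4, the law $e\le f$ is valid for test-free programs exactly when the formula is a tautology. ∎
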